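\documentclass[letterpaper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\newcommand{\w}{\omega}
\newcommand{\I}{\mathcal{I}}
\newcommand{\RC}{\mathrm{RC}}
\newcommand{\SC}{\mathrm{SC}}
\newcommand{\WC}{\mathrm{WC}}

\begin{document}

\title{A short proof of the rectified strong core theorem for Shapley-Scarf
housing markets with indifferences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{zhang2025} proves that in every Shapley-Scarf housing market with weak
preferences, the rectified strong core is a nonempty set of Pareto efficient
weak core allocations, and that it equals the strong core unless the strong core
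is empty. We give a short, self-contained proof of the whole theorem. The main
observation is that if some agents trade for favorite objects and the result is
taken as the new endowment, then the rectified strong core can only shrink. With
this observation, a minimal counterexample replaces the analysis of the history
of a trading algorithm. The proof also does without the Quint--Wako
characterization of the strong core.
\end{abstract}

\section{Introduction}\label{section:intro}

The housing market of \citet{shapley1974} is a basic model of exchange without
money, and under strict preferences its cooperative theory rests on a short
argument. Some agents form a top trading cycle, they trade and leave, and the
argument is repeated in the market that remains. The result is the only
allocation in the strong core \citep{roth1977}. With indifferences, the strong
core can be empty and the weak core can be inefficient. \citet{zhang2025} repairs
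both defects with the \textit{rectified strong core}, under which a blocking
coalition must own the whole indifference class of each member who gains nothing.
His main theorem says that this core always contains an allocation, contains only
Pareto efficient weak core allocations, and equals the strong core if the strong
core is nonempty. This paper gives a simpler proof of that theorem
(Theorem~\ref{theorem:main}).

Two parts of the theorem require work. For nonemptiness, Zhang fixes a run of a
generalized top trading cycles algorithm and a coalition that blocks its outcome.
He normalizes the blocking allocation outside the coalition, selects the first
better-off member to become satisfied during the run, and finds a harmed outsider
who left before that time. An induction over the earlier cycles shows that each
of them lies inside the coalition or avoids it. Following the outsider's object
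through its successive holders then gives a contradiction. For coincidence with
the strong core, Zhang invokes the characterization of \citet{quint2004} and works
through their top trading segmentation. We know of no other proof of the theorem.

Our proof only ever compares two markets that differ by one operation. The first
operation lets some agents trade for favorite objects and makes the result the
\textit{endowment} of a new market. Every rectified strong core allocation of the
new market is one of the old market, because a coalition that blocked it would own
the same objects in both (Lemma~\ref{lemma:trading}). The second operation deletes
a group that owns all of its members' favorite objects. For allocations that give
each of these members a favorite object, the deletion does not affect membership
in the rectified strong core (Lemma~\ref{lemma:departure}). One of the two
operations would reduce any counterexample to nonemptiness, and the second also
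gives coincidence by induction. No order of cycles or departures has to be
recorded, agents outside a blocking coalition play no role, and no outside result
is used. The same lemmas immediately give Zhang's further result that all outcomes
of his algorithm lie in the rectified strong core
(Proposition~\ref{prop:GTTC}).

Section~\ref{section:preliminaries} sets up the model.
Section~\ref{section:rectified} states the theorem and the two lemmas,
Section~\ref{section:GTTC} applies them to the algorithm, and
Section~\ref{section:conclusion} concludes. Complete proofs are in the appendix.

\paragraph{Related literature}

The solution concept, Theorem~\ref{theorem:main}, and the result on the algorithm
are due to \citet{zhang2025}. We keep his one-line arguments for Pareto efficiency
and for inclusion in the weak core. We also use his observation that a group owning
all of its favorite objects can block if it can give one to each member and the
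current allocation does not. The closest precursor of Lemma~\ref{lemma:trading} is
his Claim~1, the statement about cycles described above. Our contribution is to
replace that claim about a run by an inclusion between the cores of two markets,
and to show that this makes the surrounding analysis unnecessary.

The two operations themselves are not new. They descend from Gale's top trading
cycles algorithm \citep{shapley1974}. Letting agents stay after they trade, and
removing only satisfied groups that hold all of their favorite objects, is the idea
of \citet{alcalde2011} and \citet{jaramillo2012}. It is developed further by
\citet{aziz2012} and \citet{saban2013}. The core properties studied in those papers
concern the weak and strong cores.

Our minimal closed coalitions are the minimal self-mapped sets of
\citet{quint2004} and the absorbing sets of \citet{alcalde2011}, and
Lemma~\ref{lemma:cycle} in the appendix is a standard fact about them. Quint and
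Wako describe the strong core by removing such sets one at a time.
\citet{schlotter2026} state that description recursively and give a counterpart for
partial orders. Lemma~\ref{lemma:departure} is an analogue of the recursive step for
the rectified strong core. We also need one fact from the Quint--Wako analysis: a
strong core allocation gives a favorite object to each member of a minimal closed
coalition. Its proof takes one sentence and is included.

\section{Preliminaries}\label{section:preliminaries}

\subsection{The housing market model}

A \textbf{market} $M=(I,O,\w,\succsim_I)$ has finitely many agents $I$, equally many
objects $O$, and an endowment bijection $\w:I\to O$. Each agent $i$ ranks $O$ by a
complete and transitive relation $\succsim_i$, with strict part $\succ_i$ and
symmetric part $\sim_i$. Write $\I_i(o)=\{o'\in O:o'\sim_i o\}$, and let
\[
B_i=\{o\in O: o\succsim_i o' \text{ for all } o'\in O\}
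\]
be the set of $i$'s \textbf{favorite} objects. Agent $i$ is \textbf{satisfied} if
$\w(i)\in B_i$.

A \textbf{coalition} is a nonempty set of agents, and an \textbf{allocation} is a
bijection $\mu:I\to O$. We repeatedly use the fact that $\mu(C)\subseteq\w(C)$ forces
$\mu(C)=\w(C)$, since the two sets have the same size. Allocations $\mu$ and $\nu$
are \textbf{indifferent} if $\mu(i)\sim_i\nu(i)$ for all $i$. An allocation is
\textbf{Pareto efficient} if no allocation makes some agent better off and no agent
worse off. To start our inductions we admit the market with no agents, whose only
allocation is the empty map.

Agent $i$ \textbf{points to} agent $j$ if $\w(j)\in B_i$. A \textbf{top cycle} is a
cyclic sequence of one or more distinct agents, each pointing to the next.
\textbf{Clearing} it produces the allocation in which each of them receives the
endowment of the next and all other agents keep their own. A coalition $S$ is
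\textbf{closed} if $B_i\subseteq\w(S)$ for all $i\in S$, that is, if its members point
only to its members.

\subsection{Strong core and weak core}

\begin{definition}\label{definition:strong}
A coalition $C$ \textbf{weakly blocks} an allocation $\mu$ via an allocation $\sigma$
if
\begin{enumerate}
\item[(1)] $\sigma(i)\succsim_i\mu(i)$ for all $i\in C$, strictly for at least one
$i\in C$;
\item[(2)] $\sigma(C)=\w(C)$.
\end{enumerate}
It \textbf{strongly blocks} $\mu$ if, in addition, all the preferences in (1) are
strict. The \textbf{strong core} $\SC(M)$ is the set of allocations that no coalition
weakly blocks. The \textbf{weak core} $\WC(M)$ is the set of allocations that no
coalition strongly blocks.
\end{definition}

A member $i$ of $C$ with $\sigma(i)\sim_i\mu(i)$ is \textbf{unaffected}. It is enough
to specify $\sigma$ on $C$, because by (2) the other agents can be given their
endowments.

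\section{Rectified strong core}\label{section:rectified}

\subsection{Definition and main result}

\begin{definition}[\citealp{zhang2025}]\label{definition:rectified}
A coalition $C$ \textbf{rectification blocks} $\mu$ via $\sigma$ if conditions (1) and
(2) hold and
\begin{enumerate}
\item[(3)] $\I_i(\mu(i))\subseteq\w(C)$ for every unaffected $i\in C$.
\end{enumerate}
The \textbf{rectified strong core} $\RC(M)$ is the set of allocations that no coalition
rectification blocks.
\end{definition}

\begin{theorem}[\citealp{zhang2025}]\label{theorem:main}
In every market $M$, the set $\RC(M)$ is nonempty, each of its elements is Pareto
efficient, and $\RC(M)\subseteq\WC(M)$. If $\SC(M)\neq\emptyset$, then
$\RC(M)=\SC(M)$.
\end{theorem}

Appendix~\ref{appendix:theorem} proves the theorem together with the two lemmas
below.

\subsection{Trading and departure}

For an allocation $\tau$, let $M^\tau=(I,O,\tau,\succsim_I)$ be the market in which
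$\tau$ has become the endowment.

\begin{lemma}[Trading]\label{lemma:trading}
Let $\tau$ be an allocation with $\tau(i)\in B_i$ whenever $\tau(i)\neq\w(i)$. Then
$\RC(M^\tau)\subseteq\RC(M)$.
\end{lemma}

An agent who has traded for a favorite object has nothing more to gain. By
condition~(3), he can join a blocking coalition only together with the original owner
of that object. The trade therefore does not change what the coalition owns.

For a coalition $S$, let $M_{-S}$ be the market obtained by deleting the agents $S$ and
the objects $\w(S)$, and let $\mu_{-S}$ be the restriction of $\mu$ to $I\setminus S$.

\begin{lemma}[Departure]\label{lemma:departure}
Let $S$ be a closed coalition, and let $\mu$ be an allocation with $\mu(i)\in B_i$ for
all $i\in S$. Then $\mu_{-S}$ is an allocation of $M_{-S}$, and
\[
\mu\in\RC(M)\iff\mu_{-S}\in\RC(M_{-S}).
\]
\end{lemma}

The next market, taken from Example~1 of \citet{zhang2025}, shows the role of
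condition~(3). It is not needed for the proof.

\begin{example}[Lemma~\ref{lemma:trading} fails for the strong core]\label{example}
Agents $1,2,3$ own $a,b,c$, respectively, and their preferences are
\[
b\succ_1 a\succ_1 c,\qquad a\sim_2 b\sim_2 c,\qquad b\succ_3 c\succ_3 a.
\]
Clearing the top cycle of agents $1$ and $2$ gives $\tau=(b,a,c)$. Then
$\tau\in\SC(M^\tau)$: only agent $3$ can gain, and he needs $b$, which agent $1$ now owns
and cannot give up without loss. In $M$, however, $\{2,3\}$ weakly blocks $\tau$ by
exchanging $b$ and $c$. This coalition separates agent $2$ from his trading partner,
which condition~(3) forbids.
\end{example}

\section{Finding rectified strong core allocations}\label{section:GTTC}

The proof of nonemptiness is constructive. Starting from $M$, apply the following
operations in any order for as long as possible. Favorite objects and satisfaction
always refer to the current market.

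\begin{itemize}
\item \textbf{Departure}: Choose a closed coalition of satisfied agents, assign them
their current endowments, and delete them with these objects.
\item \textbf{Trading}: Clear a top cycle that contains an unsatisfied agent, and take
the result as the new endowment.
\end{itemize}

The generalized top trading cycles algorithm (GTTC) of \citet{zhang2025} alternates
between making all possible departures and clearing some disjoint top cycles, each
containing an unsatisfied agent. Disjoint cycles can be cleared one after another, so
each run of GTTC is a run of the procedure above. The next statement, proved in
Appendix~\ref{appendix:GTTC}, thus contains Zhang's Proposition~2.

\begin{proposition}\label{prop:GTTC}
Every run of the procedure ends, assigns an object to every agent, and produces an
allocation in $\RC(M)$.
\end{proposition}

\section{Conclusion}\label{section:conclusion}

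Zhang's theorem follows from the response of the rectified strong core to one trade
and to one departure. The argument also explains why his condition restores existence.
With indifferences, a coalition can weakly block by recruiting part of a top cycle, so
clearing the cycle may lead outside the strong core. Under condition~(3), a coalition
must recruit all of a cleared top cycle or none of it. Any top cycle can then be cleared
safely, as under strict preferences.

\appendix
\section*{Appendix}

\section{Proof of Theorem~\ref{theorem:main}}\label{appendix:theorem}

In this appendix, ``blocks'' without qualification means ``rectification blocks,'' and
the sets $B_i$ and $\I_i(\cdot)$ are those of $M$. Two facts follow directly from
Definition~\ref{definition:rectified}.
\begin{enumerate}
\item[(F1)] If $\mu\in\RC(M)$, then $\mu(i)\succsim_i\w(i)$ for all $i$. Otherwise
$\{i\}$ blocks $\mu$ via $\w$.
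\item[(F2)] If $C$ blocks $\mu$ via $\sigma$, and $i\in C$ has $\mu(i)\in B_i$, then $i$
is unaffected and $\sigma(i)\in B_i=\I_i(\mu(i))\subseteq\w(C)$.
\end{enumerate}

\begin{proof}[Proof of Lemma~\ref{lemma:trading}]
Let $\mu\in\RC(M^\tau)$, and suppose that $C$ blocks $\mu$ in $M$. Take $i\in C$ with
$\tau(i)\neq\w(i)$. Then $\tau(i)\in B_i$, so $\mu(i)\in B_i$ by (F1) in $M^\tau$, and
hence $\tau(i)\in B_i\subseteq\w(C)$ by (F2) in $M$. All other members of $C$ have
$\tau(i)=\w(i)$. Thus $\tau(C)=\w(C)$. Conditions (1)--(3) involve the endowment only
through this set, so $C$ also blocks $\mu$ in $M^\tau$, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemma:departure}]
Since $S$ is closed, $\mu(S)=\w(S)$, so $\mu_{-S}$ is an allocation of $M_{-S}$.

Suppose that $C$ blocks $\mu$ via $\sigma$. By (F2) and closedness, the members of
$C\cap S$ are unaffected and receive objects in $\w(C)\cap\w(S)=\w(C\cap S)$ under
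$\sigma$. Hence $C\setminus S$ contains a member who gains, and
$\sigma(C\setminus S)=\w(C\setminus S)$. Each unaffected $i\in C\setminus S$ has
$\I_i(\mu(i))\setminus\w(S)\subseteq\w(C\setminus S)$. So $C\setminus S$ blocks
$\mu_{-S}$ in $M_{-S}$.

Conversely, suppose that $C$ blocks $\mu_{-S}$ via $\sigma$ in $M_{-S}$. Put
$\sigma=\mu$ on $S$. Then $C\cup S$ satisfies (1) and (2) in $M$. It satisfies (3)
because $\I_i(\mu(i))=B_i\subseteq\w(S)$ for $i\in S$, and
$\I_i(\mu(i))\setminus\w(S)\subseteq\w(C)$ for unaffected $i\in C$. So $C\cup S$ blocks
$\mu$.
\end{proof}

\begin{lemma}\label{lemma:cycle}
If $I\neq\emptyset$, there is a closed coalition $S$ each of whose members lies on a top
cycle.
\end{lemma}

\begin{proof}
Since $I$ is closed, there is a minimal closed coalition $S$. Let $i\in S$. The agents
reachable from $i$ in one or more pointing steps form a closed coalition inside $S$. By
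minimality it equals $S$, so it contains $i$. A shortest such walk from $i$ back to $i$
is a top cycle.
\end{proof}

We now prove the theorem.

\medskip
(\textbf{Nonemptiness}) Suppose that some market has an empty rectified strong core.
Choose such a market $M$ with the fewest agents and, subject to that, the most satisfied
agents. Then $I\neq\emptyset$. Take $S$ from Lemma~\ref{lemma:cycle}.

If some $i\in S$ is unsatisfied, let $\tau$ be obtained by clearing a top cycle through
$i$. Then $M^\tau$ has more satisfied agents than $M$, so
$\emptyset\neq\RC(M^\tau)\subseteq\RC(M)$ by Lemma~\ref{lemma:trading}. If all members of
$S$ are satisfied, take an allocation in $\RC(M_{-S})$, which exists because $M_{-S}$ has
fewer agents, and extend it by $\w$ on $S$. The extension lies in $\RC(M)$ by
Lemma~\ref{lemma:departure}. Both cases contradict the choice of $M$.

\medskip
(\textbf{Pareto efficiency}) The coalition $I$ owns every object, so it always satisfies
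(2) and (3). It therefore blocks any allocation that is not Pareto efficient.

\medskip
(\textbf{Relationships with strong core and weak core}) A strongly blocking coalition
has no unaffected member, so it satisfies (3). A blocking coalition weakly blocks by
definition. Hence $\SC(M)\subseteq\RC(M)\subseteq\WC(M)$.

Now let $\nu\in\SC(M)$ and $\mu\in\RC(M)$. We show by induction on $|I|$ that $\mu$ and
$\nu$ are indifferent. This gives $\mu\in\SC(M)$, since indifferent allocations are weakly
blocked by the same coalitions. The case $I=\emptyset$ is trivial. Otherwise take $S$ from
Lemma~\ref{lemma:cycle}.

Each $i\in S$ has $\nu(i)\in B_i$, or else the agents on a top cycle through $i$ would
weakly block $\nu$ by clearing it. As $S$ is closed, $\nu(S)=\w(S)$. Each $i\in S$ then
also has $\mu(i)\in B_i$. Otherwise $S$ would block $\mu$ via $\nu$, with (3) holding
because an unaffected $j\in S$ has $\I_j(\mu(j))=B_j\subseteq\w(S)$. So all members of $S$
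are indifferent between $\mu$ and $\nu$.

By Lemma~\ref{lemma:departure}, $\mu_{-S}\in\RC(M_{-S})$. Also
$\nu_{-S}\in\SC(M_{-S})$, since a coalition that weakly blocks $\nu_{-S}$ in $M_{-S}$
weakly blocks $\nu$ in $M$. By the induction hypothesis, the agents outside $S$ are
indifferent between $\mu$ and $\nu$ as well. \qed

\section{Proof of Proposition~\ref{prop:GTTC}}\label{appendix:GTTC}

A departure lowers the number of agents, and a trade keeps that number and raises the
number of satisfied agents, so every run ends. While agents remain, the coalition of
Lemma~\ref{lemma:cycle} either can depart or has an unsatisfied member on a top cycle. A
run thus passes through markets $M=M_0,M_1,\ldots,M_K$, where $M_K$ has no agents, and
produces an allocation $\mu$.

Let $\mu_k$ be the restriction of $\mu$ to the agents of $M_k$. Trivially
$\mu_K\in\RC(M_K)$. If $\mu_{k+1}\in\RC(M_{k+1})$, then $\mu_k\in\RC(M_k)$, by
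Lemma~\ref{lemma:trading} for a trade and by Lemma~\ref{lemma:departure} for a departure.
Hence $\mu=\mu_0\in\RC(M)$. \qed

\end{document}
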